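# Removing Overcompleteness from Analysis Operators for Cosparse Signal Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether overcompleteness, by itself, lets an analysis operator make signals sparser. In infinite dimension the answer is no. After zero rows are appended, every frame can be replaced by a Riesz basis with the same frame operator, while the coefficients of all signals change by an arbitrarily small relative amount in $\ell_p$, $0<p<2$. In particular, every tight frame can be replaced by an orthonormal basis. Nothing is assumed about the redundancy, coherence or localisation of the frame, or about the signals. It follows that $\ell_1$ operator learning has the same optimal value over tight frames as over orthonormal bases. This confirms, at the level of optimal values in infinite dimension, a behaviour reported by Yaghoobi, Nam, Gribonval and Davies. We also show that the range of $p$ is exact and that the conditioning of the operator cannot be removed. The dimension matters as well: in $\mathbb R^n$, a uniform normalised tight frame can have an objective value $n^{1/4-o(1)}$ times smaller than that of every orthonormal basis.

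## I. Introduction

Many classes of signals become sparse under a linear transform whose outputs are linearly dependent. Curvelets [4] and shearlets [5] are well known examples, as are most analysis operators learned from data. The dependencies complicate thresholding, coding and recovery, but they are usually accepted as the price of sparsity.

Does this price have to be paid? Given a redundant transform, we ask for a non-redundant one which is equally well conditioned and sparsifies all the same signals equally well.

### A. Sparse Signal Models

In the synthesis model, a signal is a combination of a few atoms of a dictionary. In the cosparse analysis model [2], a signal $x$ is described by an operator $\Omega$ such that $\Omega x$ has many zero, or small, entries. The two models coincide when $\Omega$ is invertible. Their differences [2], [3] therefore come from the dependencies between the rows of $\Omega$.

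### B. Model Adaptation

Yaghoobi, Nam, Gribonval and Davies [1] proposed to learn $\Omega\in\mathbb R^{a\times n}$ from a training matrix $X$ of rank $n$ by solving
$$\min_{\Omega\in\mathcal C}\|\Omega X\|_1. \tag{1}$$
A natural choice of $\mathcal C$ is the set of tight frames, $\Omega^T\Omega=I$. They report preliminary evidence that the minimiser is then always an orthonormal basis padded with zeros [1, Section II-B]. This leads them to require rows of equal norm as well, which gives the uniform normalised tight frames (UNTFs).

They leave the observation unproved. Since a UNTF is a tight frame, it would imply that no UNTF ever has a smaller objective value than the best orthonormal basis. It thus bears on the purpose of learning an overcomplete operator at all.

### C. Contributions

1. Our main result, Theorem 1, shows that every overcomplete operator on an infinite-dimensional space is arbitrarily close, in relative $\ell_p$ error, to a complete operator with identical conditioning.
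2. We deduce that orthonormal bases attain the infimum of the tight frame learning problem, for every signal distribution on such a space. One basis also inherits the nonlinear approximation rates of a tight frame on all signal classes at once.
3. We test each hypothesis. In particular, Theorem 2 shows that in finite dimension the observation of [1] can fail by a power of the dimension.

### D. Related Work

Later learning algorithms, such as [6] and [7], take overcompleteness as given. The closest results are in frame theory.

By Naimark's theorem, a tight frame is the projection of an orthonormal basis of a larger space [8]. This answers our question when the signals leave enough dimensions unused, but not when they span the space. Deleting rows is not enough either, since a tight frame need not contain a basis [9]. Special frames can be folded into orthonormal bases, the main example being the Wilson bases obtained from Gabor frames of redundancy two [10]. Sparsity has also been transferred between given localised systems by bounding their cross-Gram matrix on $\ell_p$ [11], [12]. We use this transfer principle, but must construct the second system from an arbitrary frame. We know of no earlier result which does so, even with a large constant.

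Several of our tools are classical. Spreading a vector thinly by blocks of Haar type goes back to Olevskii [13]; see also [14]. Our blocks are unbalanced Haar systems [15] on Huffman trees [16], and Lemma 2 is a gliding hump argument. The finite-dimensional example uses tensor powers of Kashin subspaces [17], as studied by Indyk and Szarek [19]. Lemmas 6 and 7 adapt to the $\ell_1$ metric the local testing of tensor codes by Ben-Sasson and Sudan [20] and Viderman [21].

### E. Notation and Terminology

All Hilbert spaces are real and separable, and $^T$ denotes the adjoint. An *analysis operator* on $\mathcal H$ is a linear map $\Omega$ into a space $\ell_2$ which is bounded and bounded below, so that its rows form a frame. It is *complete* if it is onto, that is, if its rows form a Riesz basis, and *overcomplete* otherwise. It is a *tight frame* if $\Omega^T\Omega=I$. A complete tight frame is an orthonormal basis.

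For a sequence $z$, we write $z_r^*$ for its $r$th largest entry in modulus, and $\sigma_N(z)=(\sum_{r>N}z_r^{*2})^{1/2}$. Coordinate vectors are denoted by $e_i$, and $\mathcal P_V$ is the orthogonal projection onto $V$. An unmarked norm is the Hilbert or operator norm. For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

Let $\mathcal I=\mathbb N\times\{0,1\}$. The index $(j,t)$ has *level* $j$ and *layer* $t$. We identify $\ell_2(\mathbb N)$ with layer $0$ of $\ell_2(\mathcal I)$. For an analysis operator, this just appends zero rows.

### F. Organisation of the Paper

Section II states the results. Section III constructs the complete operator, and Section IV presents the finite-dimensional example. The remaining proofs are in the two appendices.

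## II. Formulation and Main Results

### A. Replacing an Overcomplete Operator

**Theorem 1.** *Let $\Omega:\mathcal H\to\ell_2(\mathbb N)$ be an analysis operator on an infinite-dimensional space, and let $0<\varepsilon\le1$. There is a complete analysis operator $U:\mathcal H\to\ell_2(\mathcal I)$ with*
$$U^TU=\Omega^T\Omega,\qquad U=\Omega+E\,\Omega,$$
*where $E:\ell_2(\mathbb N)\to\ell_2(\mathcal I)$ satisfies*
$$\|E\|\le3,\qquad (Ee_j)^*_r\le\varepsilon\,2^{-r/8}\quad\text{for all }j,r\ge1. \tag{2}$$
*Consequently, for every $x\in\mathcal H$ and every $0<p<2$,*
$$\|Ux-\Omega x\|_p\le\eta_p\|\Omega x\|_p,\qquad 
\eta_p=\begin{cases}\varepsilon\,(2^{p/8}-1)^{-1/p},&p\le1,\\ 3\,(4\varepsilon)^{2/p-1},&p>1.\end{cases} \tag{3}$$
*If $\Omega$ is a tight frame, then $U$ is an orthonormal basis.*

The constant $\eta_p$ tends to zero with $\varepsilon$, uniformly on compact subsets of $(0,2)$. Thus, on compressible signals, the basis nearly reproduces the individual frame coefficients.

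**Corollary 1.** *Let $x$ be a random element of an infinite-dimensional Hilbert space, and let $0<p<2$. Then*
$$\inf_{\Omega\text{ tight frame}}\mathbb E\|\Omega x\|_p^p=\inf_{U\text{ orthonormal basis}}\mathbb E\|Ux\|_p^p .$$
*The same equality holds for the noise-aware objective $\mathbb E\inf_x\big(\|\Omega x\|_1+\frac\lambda2\|y-x\|^2\big)$, where $y$ is random and $\lambda>0$.*

*Proof.* Every orthonormal basis is a tight frame. Conversely, given a tight frame $\Omega$ and $\eta>0$, (3) provides an orthonormal basis with $\|Ux\|_p^p\le(1+\eta)\|\Omega x\|_p^p$ for all $x$. Each objective then grows by a factor of at most $1+\eta$. ∎

**Corollary 2.** *Let $U$ be as in Theorem 1. Let $\rho$ be a positive sequence such that, for some $D,\beta>0$,*
$$\rho(j)\le D\Big(\frac{N+1}{j+1}\Big)^{\beta}\rho(N)\qquad(0\le j\le N).$$
*If $\sigma_N(\Omega x)\le\rho(N)$ for all $N\ge0$, then $\sigma_N(Ux)\le K\rho(N)$ for all $N\ge1$, where $K$ depends only on $D$ and $\beta$.*

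For an orthonormal basis, $\sigma_N(Ux)$ is the error of best $N$-term approximation. Corollary 2 covers, for example, the rate $N^{-1}(\log N)^{3/2}$ of [4] and [5]. The basis depends on neither $\rho$ nor the signal class.

### B. Limits of the Result

*1) The endpoints are excluded.* Let $\Omega$ be overcomplete, and let $U$ be complete with $U^TU=\Omega^T\Omega$. Some $x\ne0$ has $Ux$ orthogonal to the range of $\Omega$, and then $\|Ux-\Omega x\|_2=\sqrt2\|\Omega x\|_2$. So the constant in (3) cannot be small at $p=2$.

For $p=0$, let $\Omega$ list each vector of an orthonormal basis twice, scaled by $2^{-1/2}$. If $\|Ux-\Omega x\|_0\le\eta\|\Omega x\|_0$ with $\eta<1/2$, then $U=\Omega$ on that basis, so $U$ is not complete.

*2) The conditioning cannot be removed.* Unlike overcompleteness, an arbitrarily small departure from tightness can give an unbounded gain in sparsity.

**Proposition 1.** *There are complete analysis operators $\Omega$, with condition number arbitrarily close to $1$, such that no tight frame $\Psi$ and constant $K$ satisfy $\|\Psi x\|_1\le K\|\Omega x\|_1$ for all $x$.*

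*Proof.* For $d=2,4,8,\dots$, let $W_d$ be the normalised Sylvester–Hadamard matrix. It is symmetric and orthogonal, with trace zero and entries $\pm d^{-1/2}$. Fix $0<\eta<1$, put $X_d=(I+\eta W_d)^{1/2}$, and let $\Omega=\bigoplus_dX_d^{-1}$. Regard the columns of $X_d$ as signals in the corresponding block, so that $\|\Omega X_d\|_1=d$.

If $\Psi$ is tight, the rows $y_i$ of $\Psi X_d$ satisfy $\sum_i y_iy_i^T=I+\eta W_d$. Hence $\|y_i\|\le\sqrt2$, and
$$\eta d=\sum_iy_i^TW_dy_i\le\sum_i\min\big(\|y_i\|^2,\,d^{-1/2}\|y_i\|_1^2\big)\le\sqrt2\,d^{-1/4}\|\Psi X_d\|_1,$$
where we bounded the minimum by the geometric mean. Thus $K\ge\eta d^{1/4}/\sqrt2$ for every $d$. ∎

*3) Finite dimension is insufficient.*

**Theorem 2.** *There is an absolute constant $L$ with the following property. Let $k\ge3$, $a=2^{k^2}$ and $n=(1-2^{-k})a$. There are a UNTF $\Omega\in\mathbb R^{a\times n}$ and a training matrix $X$ of rank $n$ such that:*

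*(a) $\|\Omega X\|_1\le L^ka$;*

*(b) every tight frame $\Psi\in\mathbb R^{N\times n}$ with $N\le a$ satisfies $\|\Psi X\|_1\ge L^{-k}(a-N)^{3/2}a^{-1/4}$;*

*(c) some orthonormal basis $U$ satisfies $\|UX\|_1\le L^ka^{5/4}$.*

Here $L^k=n^{o(1)}$. The best orthonormal basis therefore has objective value $n^{5/4+o(1)}$, while a UNTF of redundancy $1+o(1)$ achieves $n^{1+o(1)}$. By (a) and (b), a minimiser of (1) over $a\times n$ tight frames has at most $a^{5/6+o(1)}$ zero rows. A padded basis would have $a^{1-o(1)}$.

## III. Construction of the Complete Operator

Let $V\subset\ell_2(\mathbb N)$ be the range of $\Omega$. It is closed and infinite-dimensional. We seek $E$ satisfying (2) such that $I+E$ maps $V$ isometrically *onto* $\ell_2(\mathcal I)$.

A dependency between the rows is a direction $v\perp V$ which no coefficient vector uses. We fill this direction with a measurement $\langle z,w\rangle$, where $w$ is a very flat unit vector close to $V$. This measurement has norm nearly one on $V$, but is negligible on sparse vectors.

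There are two obstacles. Subtracting $\langle z,w\rangle w$ from $z$ would destroy sparsity when $p<1$, and $v$ need not belong to any $\ell_p$ with $p<2$. We overcome both by writing a weak, Haar-transformed copy of some coefficients into layer $1$. Each step creates new unused directions at higher levels, and later steps fill these in turn.

### A. Two Building Blocks

**Lemma 1.** *For every unit vector $w\in\mathbb R^m$ there is an orthogonal matrix $H_w$, with first row $w^T$, whose columns satisfy $(H_we_j)_r^*\le2^{(2-r)/4}$.*

*Proof.* For each $j$ with $w_j=0$, take $e_j^T$ as a row. Give each remaining index the mass $\mu(j)=w_j^2$. Starting from singletons, repeatedly merge the two lightest sets $A,B$, and record the row
$$\frac{\mu(B)\,w1_A-\mu(A)\,w1_B}{\sqrt{\mu(A)\mu(B)\mu(A\cup B)}}.$$
This is a unit vector supported on $A\cup B$ and orthogonal to $w$. Every later row is a multiple of $w$ on $A\cup B$. Together with $w$, we therefore obtain $m$ orthonormal rows.

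Let $\{j\}=A_0\subset\dots\subset A_d$ be the successive sets containing $j$. The non-zero entries of column $j$ are bounded by the numbers $|w_j|/\sqrt{\mu(A_t)}$, $0\le t\le d$, the last one accounting for the row $w^T$.

When $A_t$ is merged, every set not involved has mass at least $\mu(A_t)$. The next partner of $A_{t+1}$ is a union of such sets, so $\mu(A_{t+2})\ge2\mu(A_t)$. The $t$th bound is thus at most $2^{-\lfloor t/2\rfloor/2}\le2^{(1-t)/4}$. ∎

**Lemma 2.** *For all $M\in\mathbb N$ and $\delta>0$ there is a finitely supported unit vector $w\in\ell_2(\mathbb N)$, vanishing on $\{1,\dots,M\}$, with $\|w\|_\infty\le\delta$ and $\operatorname{dist}(w,V)\le\delta$.*

*Proof.* As $V$ is infinite-dimensional, it contains unit vectors vanishing on any prescribed finite set. Fix an integer $m\ge\delta^{-2}$. By truncating and normalising such vectors, choose $m$ unit vectors with disjoint finite supports beyond $M$, each within $\delta/m$ of $V$. Let $w$ be their sum divided by $\sqrt m$. ∎

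### B. The Operator Update

Put $s=\varepsilon/3$ and $c=\sqrt{1-s^2}$. Fix a sequence $(i_k)_{k\ge1}$ in $\mathcal I$ in which every index occurs infinitely often and $i_k$ has level at most $k$.

We construct integers $1=N_0<N_1<\cdots$ and orthogonal operators $O_k$ on $\ell_2(\mathcal I)$. Each $O_k$ fixes all coordinate vectors of level above $N_k$. We start with $O_0=I$.

**Algorithm 1 (step $k\ge1$).** Write $N=N_{k-1}$, $m_k=2N+2$ and $\delta_k=2^{-m_k-2}$.

1. *Find an unused direction.* Let $q=e_{i_k}-\mathcal P_{O_{k-1}V}\,e_{i_k}$. Put $v=q/\|q\|$ if $q\ne0$, and $v=O_{k-1}e_{(1,1)}$ otherwise.

2. *Split it.* Choose $M>N$ such that the part $v^+$ of $v$ above level $M$ has norm at most $s\delta_k/2$. Write
$$v=v^-+\alpha\xi+v^+,$$
where $v^-$ lives on the levels up to $N$, and $\xi$ is a unit vector on layer $0$ of the levels $(N,M]$.

3. *Choose a flat measurement.* Take $w_k$ from Lemma 2, with parameters $M$ and $\delta_k$. Choose $N_k$ so that $w_k$ is supported in $(M,N_k]$.

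4. *Make a weak copy.* Let $H=H_\xi\oplus H_{w_k}$, acting on $(N,M]\cup(M,N_k]$. Let $B_k$ act on the two layers of these levels by
$$(y_0,y_1)\mapsto(cy_0-sH^Ty_1,\ sHy_0+cy_1),$$
and as the identity on all other levels.

5. *Reflect.* Put $\nu=(s^2\|v^-\|^2+\alpha^2)^{1/2}$ and
$$g_k=\frac{sv^-+\alpha\,e_{(N+1,1)}}{\nu}-e_{(M+1,1)},\qquad h_k=w_k+\frac{v^+}{\nu},$$
$$O_k=(I-g_kg_k^T)\,B_k\,O_{k-1}.$$

These steps are well defined. The index $i_k$ has level at most $N$, and every vector of $O_{k-1}V$ vanishes on layer $1$ above level $N$. Hence $v$ vanishes there too, which justifies step 2. In both cases of step 1, $v$ is a unit vector with
$$v\perp O_{k-1}V,\qquad v(i_k)=\operatorname{dist}(e_{i_k},O_{k-1}V). \tag{4}$$
We also have $s/2\le\nu\le1$ and $\|g_k\|^2=2$. Thus $I-g_kg_k^T$ is a reflection, and $O_k$ is orthogonal and fixes the levels above $N_k$.

Appendix A shows that the operators $O_k$ converge on $V$ to the required map.

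## IV. A Finite-Dimensional Example

### A. The Training Set

Equip finite sets with the uniform probability measure. Call a space of functions *$K$-spread* if $\|f\|_{L_2}\le K\|f\|_{L_1}$ for all its elements. We use two known facts.

* Kashin's theorem [17], [18, Lecture 4]: for every $h$ there is an orthogonal $h\times h$ matrix $O$ such that $\{(v,Ov):v\in\mathbb R^h\}$ is $A$-spread, where $A\ge1$ is an absolute constant.
* By [19, Lemma 2 and Proposition 1], the inequality defining a $K$-spread space also holds for Hilbert-valued functions whose components lie in that space. Moreover, the tensor product of a $K_1$-spread space and a $K_2$-spread space is $K_1K_2$-spread.

Let $b=2^k$, and let $F\subset\mathbb R^b$ be Kashin's subspace with $h=b/2$. Its projection is
$$P=\frac12\begin{pmatrix}I&O^T\\O&I\end{pmatrix}.$$
In $\mathbb R^a=(\mathbb R^b)^{\otimes k}$, put
$$\mathcal N=F^{\otimes k},\qquad V=\mathcal N^\perp,\qquad\Pi=I-P^{\otimes k}.$$
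Then $\dim V=n$. Let the columns of $\Omega$ be an orthonormal basis of $V$. Since $\Omega\Omega^T=\Pi$ has constant diagonal, $\Omega$ is a UNTF.

Let $P_s$ denote $P$ acting on the $s$th factor, and let $D_{st}=I-P_sP_t$. Place these projections side by side, and define
$$Z=[D_{st}]_{1\le s<t\le k},\qquad X=\Omega^TZ.$$
The common kernel of the $D_{st}$ is $\mathcal N$, so the columns of $Z$ span $V$. Hence $X$ has rank $n$ and $\Omega X=Z$.

Each column of $D_{st}$ has at most $b^2$ non-zero entries and squared norm $3/4$, so its $\ell_1$ norm is at most $b$. As $D_{st}$ is symmetric, we obtain
$$\|\Omega X\|_1\le k^2ba,\qquad\|y^TZ\|_1\le k^2b\|y\|_1\quad(y\in\mathbb R^a). \tag{5}$$
This proves Theorem 2(a). Part (b) is proved in Appendix B.

### B. A Nearly Optimal Orthonormal Basis

Group the factors as $\mathbb R^a=\mathbb R^b\otimes\mathbb R^{a_1}\otimes\mathbb R^{a_2}$ with $a_1,a_2\le\sqrt a$, and correspondingly $\mathcal N=F\otimes F_1\otimes F_2$. Then $V$ is the orthogonal sum of
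$$V_1=F^\perp\otimes\mathbb R^{a_1}\otimes\mathbb R^{a_2},\qquad V_2=F\otimes F_1^\perp\otimes\mathbb R^{a_2},\qquad V_3=F\otimes F_1\otimes F_2^\perp.$$
The spaces $V_1$ and $V_2$ have orthonormal bases of $b$-sparse and $ba_1$-sparse vectors respectively.

Let $(f_\alpha)$ and $(\phi_\beta)$ be orthonormal bases of $F\otimes F_1$ and $F_2$. Since $\dim V_1\ge\dim\mathcal N$, we can reserve distinct vectors $w_{\alpha\beta}$ from the basis of $V_1$. For $1\le j\le a_2$, put
$$y_{\alpha j}=f_\alpha\otimes e_j+\sum_\beta\phi_\beta(j)\,w_{\alpha\beta}.$$
For fixed $\alpha$, the Gram matrix of the vectors $\Pi y_{\alpha j}$ is $(I-\mathcal P_{F_2})+\mathcal P_{F_2}=I$. Different values of $\alpha$ give orthogonal vectors. By counting dimensions, they form an orthonormal basis of $V_3\oplus\operatorname{span}(w_{\alpha\beta})$.

Adding the remaining basis vectors of $V_1$ and $V_2$ gives an orthonormal basis of $V$. Each element has the form $\Pi y$, where $y$ is $2b\sqrt a$-sparse and $\|y\|\le\sqrt2$. By (5),
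$$\|(\Pi y)^TZ\|_1=\|y^TZ\|_1\le2k^2b^{3/2}a^{1/4}.$$
Mapping this basis to $\mathbb R^n$ by $\Omega^T$ proves Theorem 2(c).

## V. Summary and Conclusion

We have separated two properties of an analysis operator, its overcompleteness and its conditioning. In infinite dimension, overcompleteness can always be removed at an arbitrarily small cost in $\ell_p$, $0<p<2$, whereas conditioning cannot. In finite dimension, overcompleteness can improve the learning objective by a power of the dimension.

Theorem 1 is an existence result. It gives no fast transform, and the rows of $U$ need not inherit the localisation or smoothness of the frame. We have also not determined the largest possible gain of a tight frame over all orthonormal bases of $\mathbb R^n$. Theorem 2 gives $n^{1/4-o(1)}$, and the Cauchy–Schwarz inequality limits it to $\sqrt n$.

## Appendix A. Theoretical Analysis of Algorithm 1

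Let $\Pi$ be the orthogonal projection of $\ell_2(\mathcal I)$ onto $V$. We first record some properties of the construction.

The vectors $w_k$ have disjoint supports, so they are orthonormal. Since $\|v^+\|/\nu\le\delta_k$,
$$\|h_k-w_k\|\le\delta_k,\qquad\|\Pi h_k-w_k\|\le2\delta_k,\qquad\|h_k\|_\infty\le2\delta_k. \tag{6}$$
The $m_k$ are distinct integers, each at least $4$, so $\sum_k\delta_k\le1/32$.

We have $\|g_k\|_\infty\le1$. The vector $g_k$ is supported in the set $J_k$ formed by the levels up to $N_{k-1}$ and the two indices $(N+1,1)$, $(M+1,1)$ of step $k$. These sets increase with $k$, and $|J_k|=m_k$.

Finally, let $T_k=B_k\cdots B_1$. The factors act on disjoint finite blocks. Hence $T_k$ and $T_k^T$ converge strongly to an orthogonal operator $T$ and to its adjoint.

**Lemma 3.** *For every $z\in V$,*
$$O_kz=B_kO_{k-1}z+s\langle z,h_k\rangle g_k=T_kz+s\sum_{l\le k}\langle z,h_l\rangle g_l. \tag{7}$$

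*Proof.* Use the notation of step $k$, and let $y=O_{k-1}z$. Above level $N$, the vector $y$ agrees with $z$, and so it vanishes on layer $1$. The first rows of $H_\xi$ and $H_{w_k}$ give
$$(B_ky)(N+1,1)=s\langle y,\xi\rangle,\qquad(B_ky)(M+1,1)=s\langle y,w_k\rangle.$$
Using $\langle y,v\rangle=0$, we find
$$\langle B_ky,g_k\rangle=\frac s\nu\langle y,v^-+\alpha\xi\rangle-s\langle y,w_k\rangle=-s\langle y,h_k\rangle=-s\langle z,h_k\rangle.$$
The last equality holds because $h_k$ is supported above level $N$. This proves the first identity. The second follows by induction, since $B_kg_l=g_l$ for $l<k$. ∎

**Lemma 4.** *The series $\Delta=s\sum_lg_lh_l^T$ and its adjoint converge strongly, and $\|\Delta\|\le11/5$.*

*Proof.* Fix $y\in\ell_2(\mathcal I)$ and put $\gamma_l=s\langle g_l,y\rangle$. Taking adjoints in (7) gives
$$\Pi(O_k-T_k)^Ty=\sum_{l\le k}\gamma_l\Pi h_l.$$
The left side has norm at most $2\|y\|$. By (6) and the orthonormality of the $w_l$, the right side has norm at least $\frac{15}{16}(\sum_{l\le k}\gamma_l^2)^{1/2}$. The matrix with columns $sg_l$ therefore has norm at most $32/15$.

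By (6), the matrix with columns $h_l$ has norm at most $33/32$. The operator $\Delta$ is the product of the first matrix and the adjoint of the second. Its partial sums are obtained by inserting coordinate projections between the two factors, and these projections converge strongly to the identity. ∎

Put $C=T+\Delta$. By (7), $Cz=\lim_kO_kz$ for $z\in V$. Thus $C$ is an isometry on $V$, and $CV$ is closed.

**Lemma 5.** *$CV=\ell_2(\mathcal I)$.*

*Proof.* Fix $i\in\mathcal I$, and let
$$\varphi_k=\Pi O_k^Te_i,\qquad d_k=1-\|\varphi_k\|^2=\operatorname{dist}(e_i,O_kV)^2.$$
By (7) and Lemma 4, $\varphi_k\to\Pi C^Te_i$ in norm. Since $C\Pi$ is a partial isometry with range $CV$, the sequence $d_k$ converges to $d=\operatorname{dist}(e_i,CV)^2$.

Consider a step with $i_k=i$. As $B_k$ fixes $e_i$, (7) gives
$$\varphi_k=\varphi_{k-1}+s\,g_k(i)\,\Pi h_k.$$
The unit vector $O_{k-1}^Te_i$ lives on the levels up to $N_{k-1}$, so it is orthogonal to $w_k$. By (6),
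$$|\langle\varphi_{k-1},\Pi h_k\rangle|=|\langle O_{k-1}^Te_i,\Pi h_k-w_k\rangle|\le2\delta_k,\qquad\|\Pi h_k\|^2\ge\tfrac12.$$
Moreover $g_k(i)=s\,v(i)/\nu$, so (4) gives $s^2d_{k-1}\le g_k(i)^2\le1$. Expanding $\|\varphi_k\|^2$ yields
$$d_k\le\big(1-\tfrac12s^4\big)d_{k-1}+4\delta_k.$$
This holds for infinitely many $k$. Passing to the limit along them gives $d\le(1-\frac12s^4)d$, so $d=0$. Hence $CV$ contains every coordinate vector. ∎

*Proof of Theorem 1.* Let $U=C\Omega$, and let $E$ be the restriction of $C-I$ to layer $0$. Since $C$ is isometric on $V$, we have $U^TU=\Omega^T\Omega$. By Lemma 5, $U$ is complete.

On layer $0$, the norm of $T-I$ is at most $((1-c)^2+s^2)^{1/2}\le\sqrt2\,s$. Lemma 4 then gives $\|E\|\le3$.

Now fix a column $j$ and an integer $r\ge0$. The vector $(T-I)e_j$ is zero for $j=1$. Otherwise it consists of the entry $c-1$, whose modulus is at most $s$, and of $s$ times a column from Lemma 1. Hence
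$$((T-I)e_j)^*_{r+1}\le\sqrt2\,s\,2^{-r/4}.$$
In the sum $\Delta e_j=s\sum_lh_l(j)g_l$, the terms with $m_l\le r$ are supported in one set of at most $r$ indices, because the sets $J_l$ are nested. By (6), the other terms give
$$(\Delta e_j)^*_{r+1}\le2s\sum_{m_l>r}\delta_l\le\tfrac12s\,2^{-r}.$$
Adding the two bounds, we get $(Ee_j)^*_{2r+1}\le2s\,2^{-r/4}$. For $t\ge1$, take $r=\lfloor(t-1)/2\rfloor$ to obtain $(Ee_j)^*_t\le3s\,2^{-t/8}$. This is (2).

For $p\le1$,
$$\|Ez\|_p^p\le\sum_j|z_j|^p\|Ee_j\|_p^p\le\varepsilon^p(2^{p/8}-1)^{-1}\|z\|_p^p.$$
In particular, $E$ has norm at most $12\varepsilon$ on $\ell_1$. For $1<p<2$, the Riesz–Thorin theorem bounds its norm on $\ell_p$ by $(12\varepsilon)^{2/p-1}3^{2-2/p}$. This proves (3). ∎

*Proof of Corollary 2.* Below, $K_1,K_2$ depend only on $D$ and $\beta$. Let $z=\Omega x$, let $z'$ retain its $N$ largest entries, and put $p=1/(2\beta+1)$. For $1\le j\le N$,
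$$z_j^*\le\sqrt{2/j}\;\sigma_{\lfloor j/2\rfloor}(z)\le K_1N^\beta\rho(N)\,j^{-1/(2p)}.$$
Summing gives $\|z'\|_p\le K_2N^{1/p-1/2}\rho(N)$. We now use Stechkin's inequality $\sigma_N(y)\le N^{1/2-1/p}\|y\|_p$, together with the bounds on $E$:
$$\sigma_N(Ux)\le\sigma_N(Cz')+\|C(z-z')\|\le\big((1+\eta_p^p)^{1/p}K_2+4\big)\rho(N).\qquad∎$$

*Remark 1.* The significant coefficients can still be found at polynomial depth. Enumerate $\mathcal I$ so that, for each $N$, the first $N^2$ indices include the positions of the $N$ largest non-zero entries of each of $Ce_1,\dots,Ce_N$. Every index is eventually listed, by Lemma 5. By (2), $\sigma_N(Ce_j)\le3\cdot2^{-N/8}$. Hence, in this enumeration,
$$\|(Ux)_{>N^2}\|\le4\|(\Omega x)_{>N}\|+3\sqrt N\,2^{-N/8}\|\Omega x\|.$$

## Appendix B. Deriving the Finite-Dimensional Lower Bound

We use the notation of Section IV. Functions take values in a finite-dimensional Euclidean space, with norm $|\cdot|$. A function on a product set *lies in $F$ along an axis* if, on every line parallel to that axis, each of its components belongs to $F$.

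**Lemma 6.** *Let $F_1,F_2,F_3$ be $K$-spread spaces on the sets $I_1,I_2,I_3$, with $K\ge1$. Let $u$ be a function on $I_1\times I_2\times I_3$. Suppose that, for each $i<j$, some $u_{ij}$ lies in $F_i$ along axis $i$ and in $F_j$ along axis $j$, and that $\|u-u_{ij}\|_{L_1}\le\eta$. Then some $w$ lies in $F_i$ along axis $i$ for all three axes, and $\|u-w\|_{L_1}\le69K^4\eta$.*

*Proof.* Denote the variables by $x,y,z$, and put
$$f=u_{12}-u_{13},\qquad g=u_{12}-u_{23},\qquad h=u_{23}-u_{13}.$$
These lie in $F_1,F_2,F_3$ along the first, second and third axis respectively. Each has $L_1$ norm at most $2\eta$, and $f=g+h$. Define
$$S_2=\{y:\mathbb E_{x,z}|h|\le8K^2\eta\},\qquad S_3=\{z:\mathbb E_{x,y}|g|\le8K^2\eta\}.$$
By Markov's inequality, each complement has measure at most $1/(4K^2)$. If $e$ has components in $F_i$, the Cauchy–Schwarz inequality gives $\|e1_{S_i^c}\|_{L_1}\le\frac12\|e\|_{L_1}$. Therefore
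$$\|e\|_{L_1}\le2\|e1_{S_i}\|_{L_1}\qquad(i=2,3). \tag{8}$$

For fixed $y,z$, we have
$$(\mathbb E_x|f|^2)^{1/2}\le K(\mathbb E_x|g|+\mathbb E_x|h|).$$
For $z\in S_3$, Minkowski's inequality gives
$$\big(\mathbb E_y(\mathbb E_x|g|)^2\big)^{1/2}\le\mathbb E_x(\mathbb E_y|g|^2)^{1/2}\le K\,\mathbb E_{x,y}|g|\le8K^3\eta.$$
The corresponding bound holds for $h$ when $y\in S_2$. On the box $Q=I_1\times S_2\times S_3$, we thus have $\|f1_Q\|_{L_2}\le16K^4\eta$.

Project $u_{12}|_Q$ orthogonally, along the third axis, onto the restriction of $F_3$ to $S_3$. The result has components in $F_1\otimes F_2|_{S_2}\otimes F_3|_{S_3}$. It is therefore the restriction of some $w$ with components in $F_1\otimes F_2\otimes F_3$. The projection fixes $u_{13}|_Q$, so
$$\|(w-u_{13})1_Q\|_{L_1}\le\|f1_Q\|_{L_2}\le16K^4\eta.$$
Applying (8) along the third axis, and then subtracting $f$, gives $\|(w-u_{12})1_{y\in S_2}\|_{L_1}\le34K^4\eta$. Applying (8) along the second axis gives $\|w-u_{12}\|_{L_1}\le68K^4\eta$, and the lemma follows. ∎

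**Lemma 7.** *Let $\Lambda=(6A^4)^5$ and $\tau=\Lambda^k$. For every matrix $Y$ with $a$ columns there is a matrix $G$, with all rows in $\mathcal N$, such that*
$$\|Y-G\|_{2,1}\le\tau\|YZ\|_{2,1}.$$

*Proof.* Regard the columns of $Y$ as a function $u$ on $\{1,\dots,b\}^k$. For a set $S$ of axes, let $d_S$ be the $L_1$ distance from $u$ to the functions lying in $F$ along every axis of $S$. Put $\theta=\|YZ\|_{2,1}/a$.

We claim that $d_S\le\Lambda^{|S|}\theta$ whenever $|S|\ge2$. For $S=\{s,t\}$, this follows from $d_S\le\|D_{st}u\|_{L_1}\le\theta$.

If $|S|=m\ge3$, split $S$ into three parts $S_1,S_2,S_3$, as equal as possible. Then $2\le|S\setminus S_i|\le4m/5$, and each $F^{\otimes|S_i|}$ is $A^m$-spread. Fix the variables outside $S$, and apply Lemma 6 with $\eta$ equal to the sum of the three distances on that fibre. Averaging over the fibres and using induction gives
$$d_S\le69A^{4m}\sum_{i=1}^3d_{S\setminus S_i}\le207A^{4m}\Lambda^{4m/5}\theta\le\Lambda^m\theta.$$
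The case $m=k$ is the lemma. ∎

*Proof of Theorem 2(b).* Let $\kappa=A^k$. Since $\mathcal N$ is $\kappa$-spread, every $e\in\mathcal N$ satisfies $\|e\|\le\kappa\|e\|_1/\sqrt a$. Applying this to $e=y-\Pi y$, we get
$$\|y\|\le2\kappa\big(\|y\|_1/\sqrt a+\|\Pi y\|\big)\qquad(y\in\mathbb R^a). \tag{9}$$

We first bound the nuclear norm of an arbitrary $a\times a$ matrix $R$ in terms of
$$\Theta=\|R\|_1/\sqrt a+\sqrt a\,\|\Pi R\Pi\|_F.$$
By (5), $\|RZ\|_1\le k^2b\|R\|_1$. Since $Z=\Pi Z$ and each $D_{st}$ is a projection, $\|\Pi RZ\|_{2,1}\le k^2\sqrt a\,\|\Pi R\Pi\|_F$. Applying (9) to the columns of $RZ$ thus gives $\|RZ\|_{2,1}\le2\kappa k^2b\,\Theta$.

Lemma 7 provides $G$, with rows in $\mathcal N$, such that $\|R-G\|_{2,1}\le2\tau\kappa k^2b\,\Theta$. The sum of the Euclidean norms of the rows of $G$ is at most
$$\kappa\|G\|_1/\sqrt a\le\kappa\big(\Theta+\|R-G\|_{2,1}\big).$$
The nuclear norm of a matrix is bounded by the sum of its column norms, and also by the sum of its row norms. Hence
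$$\|R\|_*\le\|R-G\|_*+\|G\|_*\le5\tau\kappa^2k^2b\,\Theta. \tag{10}$$

Now let $\Psi$ be a tight frame with rows $\psi_1,\dots,\psi_N$. Put $\Gamma=\|\Psi X\|_1$ and $y_i=\Omega\psi_i$, so that
$$\sum_iy_iy_i^T=\Pi,\qquad\sum_i\|y_i^TZ\|_1=\Gamma.$$
Applying Lemma 7 to each row $y_i^T$ gives vectors $c_i$ with $\Pi c_i=y_i$ and $\sum_i\|c_i\|_1\le\tau\Gamma$.

Put $t=a^{2/3}(\tau\Gamma)^{-1/3}$, and call $i$ heavy if $\|c_i\|_1>t$. At most $\tau\Gamma/t$ indices are heavy. Define
$$R=I-\sum_{i\text{ not heavy}}c_ic_i^T.$$
This matrix has three properties.

* The subtracted matrix has rank at most $N$, so $\|R\|_*\ge a-N$.
* Its entries satisfy $\|R\|_1\le a+t\tau\Gamma$.
* The matrix $\Pi R\Pi=\sum_{i\text{ heavy}}y_iy_i^T$ lies between $0$ and $I$ and has rank at most $\tau\Gamma/t$. Hence $\|\Pi R\Pi\|_F^2\le\tau\Gamma/t$.

Since $\Psi$ is an isometry, we also have $\Gamma\ge\|Z\|_{2,1}\ge a$. It follows that
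$$\Theta\le\sqrt a+2a^{1/6}(\tau\Gamma)^{2/3}\le3a^{1/6}(\tau\Gamma)^{2/3}.$$
Substituting in (10) gives
$$a-N\le15\,\tau^{5/3}\kappa^2k^2b\;a^{1/6}\,\Gamma^{2/3}.$$
The factor $15\tau^{5/3}\kappa^2k^2b$ is at most the $k$th power of an absolute constant. Solving for $\Gamma$ proves (b). ∎
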